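# Double Ladders Characterize PAC Learnability under Distributional Adversarial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the distributional adversarial loss, an adversary chooses for each test input a distribution of perturbations from a prescribed family, and the classifier pays its expected error. Finite VC dimension is known to suffice for PAC learning when the distributions are point masses or when their number is bounded. We settle the unrestricted case for deterministic classifiers. Finite VC dimension does not suffice: intervals and halfplanes cannot be learned, even improperly and even if every distribution is uniform on at most two points. A class is learnable against every adversary if and only if a combinatorial parameter, its double ladder dimension $k$, is finite. In that case $((k+2)/\epsilon)^{O(k+1)}$ examples suffice. An exponent linear in $k$ is necessary, already for classes of VC dimension at most two. If the adversary may also change labels, the learnable classes are exactly those of finite Littlestone dimension.

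## 1. Introduction

This paper concerns binary classification of inputs that are perturbed both adversarially and randomly. One example is a defense that adds noise to an input which an attacker has already moved. Another is a sensor whose noise distribution is known only to lie in some family. Ahmadi et al. (2025) model such problems by attaching a family $\mathcal U(x)$ of distributions to each input $x$. The task is to find a classifier $f$ that competes with a class $H$ in the risk

$$
\mathbb E_{(x,y)}\Big[\sup_{\mu\in\mathcal U(x)}\ \mathbb P_{z\sim\mu}\big(f(z)\ne y\big)\Big].
$$

Two cases are understood. If each family has at most $K$ members, every VC class is learnable, with a sample size that grows with $\log K$ (Ahmadi et al., 2025). If all distributions are point masses, this is the usual adversarially robust risk, and an improper learner handles every VC class with no dependence on $K$ (Montasser et al., 2019). These results leave open whether the dependence on $K$ can be removed for general distributions and, if it cannot, which classes are learnable.

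We answer both questions. The obstruction is a *double ladder*: a sequence of hypotheses along which one list of points turns from 0 to 1 while a second list turns from 1 to 0. On such a configuration the adversary can force every classifier, proper or not, to choose a position in the sequence. Conversely, we give an algorithm in which every failed attempt to build a good classifier contributes to a double ladder. It must therefore succeed when double ladders have bounded length. Table 1 compares the results with earlier ones. The paper makes three contributions.

- We prove that $H$ is learnable against every distributional adversary exactly when its double ladder dimension $\mathrm{DL}(H)$ is finite.
- We prove that the sample complexity is then polynomial in $1/\epsilon$, and that the worst-case degree is of order $\mathrm{DL}(H)$. No function of the VC dimension bounds this degree.
- We prove that learnability against every label-changing distributional adversary is equivalent to online learnability.

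**Table 1.** Conditions for learning a deterministic classifier against every adversary of a given type.

| Adversary | Condition on $H$ | Reference |
|---|---|---|
| Point masses | finite VC dimension | Montasser et al. (2019) |
| Boundedly many distributions per input | finite VC dimension | Ahmadi et al. (2025) |
| Arbitrary distributions | finite double ladder dimension | Corollary 4.1 |
| Arbitrary distributions, labels may change | finite Littlestone dimension | Theorem A.1 |

**Related Work.** For point masses, the bound of Montasser et al. (2019) was recently made linear in the VC dimension by Montasser (2026), and Hanneke and Shaeiri (2026) obtained optimal rates. Theorem 4.3 shows that these results have no analogue once two-point distributions are allowed. For a single perturbation distribution, Raman et al. (2023) showed that VC classes are properly learnable under Lipschitz functions of the expected error. Ahmadi et al. (2025) also treat infinite families, but assume that finitely many representatives approximate them.

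Attias and Hanneke (2023) study robust learning of real-valued functions. Applied to the maps $\mu\mapsto\mathbb E_\mu h$, their approach gives real-valued aggregates, such as mixtures of hypotheses. It does not give a deterministic classifier, and our lower bound shows that this gap cannot be closed.

Our ensemble step follows the compression arguments of Moran and Yehudayoff (2016) and Montasser et al. (2019). A double ladder is a two-sided form of the order property of Shelah (1978), which Alon et al. (2019) used in private learning. To our knowledge, the two-sided form has not previously been used to characterize a learning problem.

## 2. Preliminary

**Problem Setup.** Let $\mathcal X$ be a countably infinite set; countability serves only to avoid questions of measurability. A *classifier* is any $f:\mathcal X\to\{0,1\}$, and $H$ is a nonempty set of classifiers. An *adversary* $\mathcal U$ assigns to each $x\in\mathcal X$ a nonempty family $\mathcal U(x)$ of distributions on $\mathcal X$. For a distribution $D$ on $\mathcal X\times\{0,1\}$, put

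$$
\ell(f;x,y)=\sup_{\mu\in\mathcal U(x)}\mu(f\ne y),\qquad R_D(f)=\mathbb E_{(x,y)\sim D}\,\ell(f;x,y).
$$

We call $f$ *$\epsilon$-optimal for $D$* if $R_D(f)\le\inf_{h\in H}R_D(h)+\epsilon$.

A learner knows $H$ and $\mathcal U$, receives $n$ independent examples from $D$, and outputs a classifier. It may use random bits, and its output need not belong to $H$. Let $n_{H,\mathcal U}(\epsilon,\delta)$ be the least $n$ for which some learner outputs an $\epsilon$-optimal classifier with probability at least $1-\delta$, for every $D$. The class is *learnable against $\mathcal U$* if this number is finite for all $\epsilon,\delta\in(0,1/2]$.

We write $[N]=\{1,\dots,N\}$ and $\delta_z$ for the point mass at $z$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences.

**Double Ladders.** The results are stated in terms of the following parameter.

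**Definition 2.1.** A *double ladder of length $N$* consists of $h_0,\dots,h_N\in H$ and points $a_1,b_1,\dots,a_N,b_N$ such that

$$
\big(h_j(a_i),h_j(b_i)\big)=\begin{cases}(1,0)&\text{if } i\le j,\\ (0,1)&\text{if } i>j.\end{cases}
$$

The *double ladder dimension* $\mathrm{DL}(H)$ is the supremum of the lengths of double ladders.

Let $d$ be the VC dimension of $H$. Let $d^*$ be its dual VC dimension, the largest number of hypotheses on which the points realize all binary patterns. Either $2N$ shattered points or $N+1$ such hypotheses give a double ladder of length $N$. Hence

$$
d\le 2\,\mathrm{DL}(H)+1,\qquad d^*\le \mathrm{DL}(H)+1. \tag{2.1}
$$

Binary search on the points $a_i$ shows that finite Littlestone dimension implies finite $\mathrm{DL}(H)$. The new condition lies strictly between the two classical ones:

- Thresholds on $\mathbb Q$ have infinite Littlestone dimension. They are nested, so $\mathrm{DL}=0$.
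- Intervals on $\mathbb Q$ have $d=2$ and $\mathrm{DL}=\infty$. Take $b_i=i$, $a_i=N+i$, and let $h_j$ be the indicator of $(j,N+j]$.
- Halfplanes in $\mathbb Q^2$ cut out intervals on a parabola, so they also have $\mathrm{DL}=\infty$.

**Standard Tools.** Consider a set system of VC dimension at most $u$. By Sauer's lemma it has at most $(N+1)^u$ traces on $N$ points. There is also an absolute constant $C_0\ge1$ with the following property (Vapnik and Chervonenkis, 1971; Talagrand, 1994). For every discrete distribution $P$, every $\beta\in(0,1)$ and every integer $N\ge C_0(u+1)/\beta^2$, some list of $N$ points in the support of $P$ has an empirical measure within $\beta$ of $P$ on every set of the system. We call such a list a *$\beta$-approximation*.

## 3. Proposed Method

Throughout this section $k=\mathrm{DL}(H)<\infty$. Fix an integer $q\ge2$ and put

$$
\alpha=1/q,\qquad \Lambda=(k+2)q,\qquad T=\Lambda^{3k+1},\qquad \gamma=\alpha^2/T,
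$$

$$
s=\lceil C_0(d+1)q^2\rceil,\qquad u_0=(2d+2d^*+3)^2s^2,\qquad M=\lceil 4C_0(u_0+1)/\gamma^2\rceil .
$$

The input is a sample $S=((x_i,y_i))_{i\le n}$ and a reference hypothesis $h^*\in H$. Give the $i$-th example the *tag* $c_i=\alpha\lceil q\,\ell(h^*;x_i,y_i)\rceil$. A classifier $f$ is *good* if

$$
\ell(f;x_i,y_i)\le c_i+4\alpha\quad\text{for all } i\in[n].
$$

We construct a good classifier that can be recovered from a number of examples independent of $n$.

### 3.1. Tests and Ensembles

For every distribution $\mu$ on $\mathcal X$, fix an $\alpha$-approximation of size $s$ for $H$, with empirical measure $\hat\mu$. A *test* is a triple $(\mu,y_i,c_i)$ with $\mu\in\mathcal U(x_i)$. A hypothesis $h\in H$ *fails* this test if $\hat\mu(h\ne y_i)>c_i+\alpha$, and passes it otherwise. Thus

$$
\ell(h;x_i,y_i)\le c_i\ \Longrightarrow\ h\text{ passes}\ \Longrightarrow\ \mu(h\ne y_i)\le c_i+2\alpha. \tag{3.1}
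$$

Fix a selection rule $\psi$ before seeing the sample. Given $V\subseteq H$ and a list $E$ of tagged examples, $\psi(V,E)$ is some $h\in V$ with $\ell(h;x,y)\le c$ for all $(x,y,c)\in E$, whenever one exists.

**Lemma 3.1.** If $h^*\in V$, there are lists $E_1,\dots,E_M$, each of $M$ tagged examples from $S$, such that every test is failed by at most $\gamma M$ of the hypotheses $\psi(V,E_1),\dots,\psi(V,E_M)$.

### 3.2. One-sided Votes

A majority vote can have almost twice the average error of its members, so we use votes that strongly favor one label. Let $G$ be a nonempty finite multiset of hypotheses and $y\in\{0,1\}$. Define

$$
f_{G,y}(z)=\begin{cases}y&\text{if at least }\alpha|G|\text{ members }g\in G\text{ have }g(z)=y,\\ 1-y&\text{otherwise.}\end{cases}
$$

**Lemma 3.2.** Suppose that every test is failed by at most $\alpha|G|$ members of $G$. Then $\ell(f_{G,y};x_i,y_i)\le c_i+4\alpha$ whenever $y_i=y$.

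The proof passes a pointwise bound through a supremum of expectations. The same monotonicity step gives confidence bounds for distributionally robust risks in Bayesian optimization (Kirschner et al., 2020; Inatsu et al., 2023).

### 3.3. Witness Points

The vote may still have a large loss on examples with the other label. Such an example reveals a point at which the vote differs from $h^*$, and this point has a short description.

**Lemma 3.3.** For every classifier $f$ and labeled example $(x,y)$, there is a list $W(f,x,y)$ of $s$ points with the following property. If $h\in H$ and $\ell(h;x,y)<\ell(f;x,y)-2\alpha$, then some $z\in W(f,x,y)$ satisfies $h(z)=y\ne f(z)$.

These lists are also fixed before seeing the sample.

### 3.4. Algorithm and Stopping Rule

The algorithm keeps a pool $P$ of hypotheses and a set $V\subseteq H$ containing $h^*$. Members of the pool count as distinct even if they are equal as functions. The algorithm stops as soon as a vote is good.

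> **Algorithm 1.** Construction of a good classifier
>
> **Input:** the sample $S$ and $h^*\in H$. Set $V\leftarrow H$ and $P\leftarrow\emptyset$.
>
> **For** rounds $t=1,\dots,T$:
>
> 1. Choose $E_1,\dots,E_M$ by Lemma 3.1 and record them. Add $\psi(V,E_1),\dots,\psi(V,E_M)$ to $P$. Set $G\leftarrow P$.
> 2. **While** $|G|\ge M$:
>    - Set $b\leftarrow\mathrm{Probe}(G,1)$ and $G'\leftarrow\{g\in G:g(b)=1\}$.
>    - Set $a\leftarrow\mathrm{Probe}(G',0)$ and $G''\leftarrow\{g\in G':g(a)=0\}$.
>    - Call $G''$ a *piece of round $t$*, with *pair* $(a,b)$.
>    - Set $G\leftarrow G\setminus G''$ and $V\leftarrow\{h\in V:h(a)=1,\ h(b)=0\}$.
>
> **Probe$(G,y)$:** Let $f=f_{G,y}$. If $f$ is good, stop the whole algorithm and output $f$. Otherwise choose $i$ with $\ell(f;x_i,y_i)>c_i+4\alpha$, and choose $z\in W(f,x_i,y_i)$ with $h^*(z)=y_i\ne f(z)$. Record $(x_i,y_i)$ and the position of $z$ in the list. Return $z$.

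The *record* of a run is thus a sequence of entries. Each entry is a training example together with an integer in $\{0,\dots,s\}$, which is either $qc_i$ or a position in a list. The learner runs Algorithm 1 with an $h^*$ whose empirical risk is within $\alpha$ of the infimum over $H$.

## 4. Theoretical Analysis

We first state the guarantees for termination and accuracy, and then the lower bounds. All proofs are in Appendix B.

**Theorem 4.1.** For every $\mathcal U$, $S$ and $h^*$, Algorithm 1 outputs a good classifier within its $T$ rounds. The record has at most $\Lambda^{C(k+1)}$ entries, and a fixed decoder recovers the output from the record alone.

**Theorem 4.2.** If $\mathrm{DL}(H)=k<\infty$, then for every adversary $\mathcal U$ and all $\epsilon,\delta\in(0,1/2]$,

$$
n_{H,\mathcal U}(\epsilon,\delta)\le\Big(\frac{k+2}{\epsilon}\Big)^{C(k+1)}+\frac{C\log(1/\delta)}{\epsilon^2}.
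$$

### 4.1. Lower Bounds

Call an adversary *two-point* if each of its distributions is uniform on one or two points.

**Theorem 4.3.** Suppose that $H$ has a double ladder of length $N\ge17$. Then there is a two-point adversary, with $|\mathcal U(x)|\le N$ for all $x$, such that

$$
n_{H,\mathcal U}(\epsilon,1/2)\ge\frac{\log(N-1)}{324\,\epsilon^2}\qquad\text{for all }0<\epsilon\le1/18 .
$$

If $\mathrm{DL}(H)=\infty$, there is a single two-point adversary with $n_{H,\mathcal U}(1/18,1/2)=\infty$.

In particular, the dependence on $\log K$ in the bound of Ahmadi et al. (2025) cannot be removed by improper learning, even for intervals. Theorems 4.2 and 4.3 together give the characterization.

**Corollary 4.1.** The following are equivalent.

1. $\mathrm{DL}(H)<\infty$.
2. $H$ is learnable against every adversary.
3. $H$ is learnable against every two-point adversary.
4. $\sup_{\mathcal U}n_{H,\mathcal U}(\epsilon,\delta)$ is bounded by a polynomial in $1/\epsilon$ and $\log(1/\delta)$.

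In classical and in adversarially robust PAC learning, every learnable class needs only about $\epsilon^{-2}$ examples. The next result shows that here the growth of the exponent in Theorem 4.2 is unavoidable.

**Theorem 4.4.** For every integer $p\ge1$, there are a class $H$ with VC dimension at most $2$ and $\mathrm{DL}(H)\le4p+1$, and an adversary $\mathcal U$, such that

$$
n_{H,\mathcal U}(\epsilon,1/2)\ge(20p\epsilon)^{-p}\qquad\text{for all }0<\epsilon\le1/(60p).
$$

## 5. Conclusion

The double ladder dimension determines which classes can be learned by a deterministic classifier against every distributional adversary. The worst-case sample complexity over adversaries is either infinite at a constant accuracy or polynomial in $1/\epsilon$, and the largest possible degree is linear in the dimension.

Two questions remain. First, our upper and lower bounds on the degree differ by a constant factor, and we do not determine the exact rate of an individual class. Second, the characterization quantifies over all adversaries and ignores computation. A class with long double ladders may still be learnable against a particular adversary, and we do not characterize the learnable pairs $(H,\mathcal U)$.

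# Appendix

## A. Extension

A *label-changing adversary* assigns to each $(x,y)$ a nonempty family $\mathcal U(x,y)$ of distributions on $\mathcal X\times\{0,1\}$. The loss is

$$
\ell(f;x,y)=\sup_{\mu\in\mathcal U(x,y)}\mu\{(z,y'):f(z)\ne y'\},
$$

and the other definitions are unchanged.

**Theorem A.1.** A class $H$ is learnable against every label-changing adversary if and only if its Littlestone dimension $L$ is finite. In that case, for all $\epsilon,\delta\in(0,1/2]$,

$$
n_{H,\mathcal U}(\epsilon,\delta)\le\frac{C}{\epsilon^2}\Big((L+1)\log\frac{L+2}{\epsilon}+\log\frac1\delta\Big).
$$

Thresholds separate the two models. They are learnable against every adversary of Section 2, but not against every label-changing adversary.

## B. Proofs

### B.1. Proof of Lemma 3.1

The relation "$h$ fails the test" defines one set system on the tests and another on $H$. We first show that both have VC dimension at most $u_0$, using $\log_2(1+x)\le2\sqrt x$.

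The results of $h$ on $u\ge1$ tests are determined by its values on at most $us$ points. If these tests are shattered, then $2^u\le(us+1)^d$. Hence $u\le2d\sqrt{us}$, so $u\le4d^2s\le u_0$.

Now fix $u\ge1$ hypotheses. The results of a test on them are determined by the patterns of its $s$ points, by its label, and by a threshold on the number of errors. If the hypotheses are shattered, then $2^u\le2(s+2)(u+1)^{d^*s}$. Hence $u\le3s+2d^*s\sqrt u$, so $u\le(2d^*+3)^2s^2\le u_0$.

Let $\mathcal G$ be the finite set of all $\psi(V,E)$, where $E$ ranges over lists of $M$ tagged examples from $S$. These hypotheses exist because $h^*\in V$ meets every tag. Choose a finite set $\mathcal T$ of tests containing one representative of each failure pattern on $\mathcal G$.

Let $Q$ be any distribution on $\mathcal T$. Take a $\gamma/2$-approximation of $Q$ of size $M$, and let $E$ list the tagged examples from which these tests arise. By (3.1), $\psi(V,E)$ passes all $M$ of them. It therefore fails a test drawn from $Q$ with probability at most $\gamma/2$.

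By the minimax theorem for finite games, there is a distribution $\pi$ on $\mathcal G$ under which each test in $\mathcal T$, and hence each test, is failed with probability at most $\gamma/2$. A $\gamma/2$-approximation of $\pi$ of size $M$ gives the required hypotheses. ∎

### B.2. Proof of Lemma 3.2

If $f_{G,y}(z)\ne y$, then more than $(1-\alpha)|G|$ members satisfy $g(z)\ne y$. Thus for every $z$,

$$
\mathbf 1\{f_{G,y}(z)\ne y\}\le\alpha+\frac1{|G|}\sum_{g\in G}\mathbf 1\{g(z)\ne y\}.
$$

Let $y_i=y$ and integrate against any $\mu\in\mathcal U(x_i)$. By (3.1), each member that passes the test $(\mu,y,c_i)$ has error at most $c_i+2\alpha$. The other members contribute at most $\alpha$ to the average. Hence $\mu(f_{G,y}\ne y)\le c_i+4\alpha$, and we take the supremum over $\mu$. ∎

### B.3. Proof of Lemma 3.3

Choose $\mu\in\mathcal U(x)$ with $\mu(f\ne y)\ge\ell(f;x,y)-\alpha$. The sets $Z_h=\{z:h(z)=y\ne f(z)\}$, for $h\in H$, have VC dimension at most $d$. Let $W(f,x,y)$ be an $\alpha$-approximation of $\mu$ of size $s$ for these sets. For $h$ as in the statement,

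$$
\mu(Z_h)\ge\mu(f\ne y)-\mu(h\ne y)>\alpha .
$$

The list therefore contains a point of $Z_h$. ∎

### B.4. Proof of Theorem 4.1

**Each step is well defined.** We show inductively that $h^*\in V$ and that Probe is called only on multisets of size at least $\alpha M$.

By Lemma 3.1, each test is failed by at most $T\gamma M=\alpha^2M$ members of the whole pool. Lemma 3.2 therefore applies to every submultiset of the pool of size at least $\alpha M$. Consider a call Probe$(G,y)$ on such a multiset that does not stop the algorithm. The chosen example must have $y_i=1-y$. Since $\ell(h^*;x_i,y_i)\le c_i$, Lemma 3.3 supplies the point $z$, and

$$
h^*(z)=1-y,\qquad |\{g\in G:g(z)=y\}|\ge\alpha|G|.
$$

In the while loop this gives $|G'|\ge\alpha|G|\ge\alpha M$ and $|G''|\ge\alpha^2|G|$. It also gives $(h^*(a),h^*(b))=(1,0)$, so $h^*$ remains in $V$.

**Each round has few pieces.** After $j$ pieces have been removed in a round, $|G|\le e^{-j\alpha^2}TM$. The loop is therefore entered at most $J=\lfloor q^2\log T\rfloor+1$ times per round. Using $4(k+1)\le(k+2)^2$, we obtain

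$$
2J\le10(k+1)q^2\log\Lambda\le\tfrac52\Lambda^2\log\Lambda\le\Lambda^3 .
$$

Since $\Lambda\ge4$, it follows that

$$
T\ge4(2J)^k. \tag{B.1}
$$

**The algorithm stops.** Suppose that all $T$ rounds finish without an output. We extract a double ladder by repeated pigeonholing, as in the usual proof of Ramsey's theorem.

Let $G_0$ be the final pool, of size $TM$. Suppose that $0\le i\le k$ and that $G_i$ has been defined with $|G_i|\ge TM/(2J)^i$. Then $|G_i|\ge4M$ by (B.1). Let $t_i$ be the last round in which a member of $G_i$ was created, and let $g_i$ be such a member.

At least $|G_i|-M$ members of $G_i$ were created before round $t_i$. So $t_i\ge2$, and these members belonged to the pool in round $t_i-1$. Fewer than $M$ members of that pool were left outside its pieces. Hence one piece of round $t_i-1$ contains at least

$$
\frac{|G_i|-2M}{J}\ge\frac{|G_i|}{2J}
$$

members of $G_i$. Let $G_{i+1}$ consist of these members, and let $(a^{(i)},b^{(i)})$ be the pair of that piece. After the step $i=k$, choose any $g_{k+1}\in G_{k+1}$.

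We have $G_0\supseteq\dots\supseteq G_{k+1}$ and $t_0>\dots>t_k$. Fix $i\le k$.

- If $j>i$, then $g_j\in G_{i+1}$. So $g_j$ takes the values $(0,1)$ on $(a^{(i)},b^{(i)})$.
- If $j\le i$, then $g_j$ was selected from $V$ after round $t_i-1$ had ended. So it takes the values $(1,0)$.

Setting $h_j=g_{k+1-j}$ and $(a_i,b_i)=(a^{(k+1-i)},b^{(k+1-i)})$ gives a double ladder of length $k+1$. This contradicts $\mathrm{DL}(H)=k$.

**The record determines the output.** The record has at most $T(M^2+2J)$ entries. By (2.1) and the definitions in Section 3, this is at most $\Lambda^{C(k+1)}$.

The decoder replays the algorithm. At the start of a round it reads $M^2$ entries and applies $\psi$. At a call Probe$(G,y)$ it computes $f_{G,y}$. If the record is exhausted, it outputs this classifier. Otherwise it reads one entry and recovers $z$ from the list $W$. The replay uses neither $h^*$ nor any unrecorded example. On a malformed record the decoder outputs the constant $0$. ∎

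### B.5. Proof of Theorem 4.2

We use the compression argument of Littlestone and Warmuth (1986). Let $\hat R$ denote the empirical risk.

**Lemma B.1.** Let $\alpha\le\epsilon/10$ and fix a decoder. Suppose that for every sample and every $h^*\in H$, some record of at most $\kappa$ entries decodes to a classifier $f$ with $\hat R(f)\le\hat R(h^*)+5\alpha$. Then

$$
n_{H,\mathcal U}(\epsilon,\delta)\le\frac C{\epsilon^2}\Big((\kappa+1)\log\frac{(\kappa+2)s}{\epsilon}+\log\frac1\delta\Big).
$$

*Proof.* Describe each entry by an index in $[n]$ and an integer in $\{0,\dots,s\}$. There are at most $(n(s+1)+1)^\kappa$ descriptions of records. For a fixed description, the decoded classifier depends on at most $\kappa$ examples. Condition on them and apply Hoeffding's inequality to the others. By a union bound, with probability at least $1-\delta/2$ every decoded classifier satisfies

$$
R_D(f)\le\hat R(f)+\frac\kappa n+\Delta,\qquad
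\Delta=\sqrt{\frac{\kappa\log(n(s+1)+1)+\log(2/\delta)}{2n}} .
$$

Fix $h^\circ\in H$ with $R_D(h^\circ)\le\inf_HR_D+\alpha$. With probability at least $1-\delta/2$ we have $\hat R(h^\circ)\le R_D(h^\circ)+\Delta$. The learner takes $h^*$ with $\hat R(h^*)\le\inf_H\hat R+\alpha$ and outputs the corresponding $f$. On both events, its excess risk is at most $7\alpha+\kappa/n+2\Delta$. This is at most $\epsilon$ for $n$ of the stated size. ∎

A good classifier satisfies $\hat R(f)\le\hat R(h^*)+5\alpha$, because $c_i\le\ell(h^*;x_i,y_i)+\alpha$. Take $q=\lceil10/\epsilon\rceil$, so that $\Lambda\le((k+2)/\epsilon)^3$. Theorem 4.1 and Lemma B.1 now give Theorem 4.2. ∎

### B.6. Proof of Theorem 4.3

Both lower bounds use the following form of Fano's inequality.

**Lemma B.2.** Let $K\ge16$ and suppose that $\mathrm{KL}(D_j\|D_0)\le\eta$ for all $j\in[K]$. If no classifier is $\epsilon$-optimal for two of $D_1,\dots,D_K$, then $n_{H,\mathcal U}(\epsilon,1/2)\ge(\log K)/(4\eta)$.

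*Proof.* Draw $j$ uniformly from $[K]$. A successful learner identifies $j$ with probability at least $1/2$. The mutual information between $j$ and the sample is at most $n\eta$. Fano's inequality gives $n\eta\ge\frac12\log K-\log2\ge\frac14\log K$. ∎

**Construction.** Take a double ladder of length $N$. Let $\nu_i$ be uniform on $\{a_i,b_i\}$ for $i\in[N]$, and let $\tau_i$ be uniform on $\{b_i,a_{i+1}\}$ for $i\in[N-1]$. Choose distinct inputs $x^+$, $x^-$, $x^\circ$ and $x_B$ for $B\subseteq[N-1]$, with the following families. Give every other input $x$ the family $\{\delta_x\}$.

| Example | Family of distributions |
|---|---|
| $(x^+,1)$ | $\{\delta_{a_1},\delta_{b_N}\}$ |
| $(x^-,0)$ | $\{\delta_{b_1}\}$ |
| $(x^\circ,0)$ | $\{\nu_1,\dots,\nu_N\}$ |
| $(x_B,1)$ | $\{\nu_1\}\cup\{\tau_i:i\in B\}$ |

Put $\theta=9\epsilon\le1/2$. Under $D_0$, each row has probability $1/4$, and $B$ contains each index independently with probability $1/2$. For $j\in[N-1]$, the distribution $D_j$ is the same except that $j\in B$ with probability $1/2-\theta$. Then $\mathrm{KL}(D_j\|D_0)\le\frac14\cdot4\theta^2=\theta^2$.

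The hypothesis $h_j$ has loss $0$ in the first two rows. Its error is $1/2$ under every $\nu_i$ and under every $\tau_i$ with $i\ne j$. Its error under $\tau_j$ is $1$. Hence $4R_{D_j}(h_j)=5/4-\theta/2$, and every $f$ that is $\epsilon$-optimal for $D_j$ satisfies

$$
4R_{D_j}(f)<5/4. \tag{B.2}
$$

**Such a classifier determines $j$.** The last two rows both contain $\nu_1$, with opposite labels, so their losses sum to at least $1$. The first two losses lie in $\{0,1\}$, so (B.2) forces them to vanish. Thus

$$
f(a_1)=1,\qquad f(b_1)=0,\qquad f(b_N)=1 .
$$

Because of $\nu_1$, each of the last two losses is now at least $1/2$. If $f(a_i)=f(b_i)=1$ for some $i$, the third loss is $1$, contradicting (B.2).

Since $f(b_1)=0$ and $f(b_N)=1$, there is an $i\in[N-1]$ with $f(b_i)=0$ and $f(b_{i+1})=1$. For any such $i$ we have $f(a_{i+1})=0$, so $f$ has error $1$ under $\tau_i$. If $i\ne j$, the fourth loss has mean at least $3/4$, which again contradicts (B.2). Therefore $j$ is the unique index with $f(b_j)=0$ and $f(b_{j+1})=1$.

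Lemma B.2 with $K=N-1$ and $\eta=81\epsilon^2$ proves the first claim.

If $\mathrm{DL}(H)=\infty$, carry out the construction for every $N\ge17$, with disjoint sets of inputs $x^+,x^-,x^\circ,x_B$. Only countably many inputs are needed. This defines one adversary for which the lower bound holds for all $N$. ∎

### B.7. Proof of Theorem 4.4

**The class.** For an integer $m\ge4$, an *$m$-block* is an integer interval $(im^l,(i+1)m^l]\subseteq(0,m^p]$ with integers $i\ge0$ and $0\le l<p$. Any two $m$-blocks are nested or disjoint, and a chain of them has at most $p$ members.

The domain consists of two points $o_0,o_1$ and all triples $z=(m,I,v)$, where $I=(t,t']$ is an $m$-block and $v\in\{0,1\}^{t'}$. For every $m\ge4$ and $\sigma\in\{0,1\}^{m^p}$, define $h_\sigma$ by $h_\sigma(o_0)=0$, $h_\sigma(o_1)=1$ and

$$
h_\sigma(m,I,v)=\mathbf 1\{\sigma\text{ and }v\text{ differ, and their first difference lies in }I\}.
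$$

On triples with a different first coordinate, $h_\sigma$ is $0$.

Write $[z]=\{\sigma:h_\sigma(z)=1\}$, and let $\langle v\rangle$ be the set of strings of length $m^p$ that extend $v$. Then

$$
[(m,(t,t'],v)]=\langle v_{\le t}\rangle\setminus\langle v\rangle .
$$

**VC dimension.** The constant points $o_0,o_1$ belong to no shattered set and to no double ladder. Any two sets of the form $\langle v\rangle$ are nested or disjoint. Three triples involve at most six such sets, which divide the hypotheses into at most seven cells. So no three points are shattered.

**Double ladder dimension.** We use two observations about triples with the same $m$.

(i) If $z$ and $z'$ have disjoint blocks, then $[z]$ and $[z']$ are nested or disjoint. To see this, let the block $(t,t']$ of $z'$ be the later one. All members of $[z']$ share their first $t$ bits, and these bits determine membership in $[z]$.

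(ii) Three triples with the same block $(t,t']$ cannot have traces $\emptyset\ne Z_1\subsetneq Z_2\subsetneq Z_3$ on a set of hypotheses. Otherwise their strings $v^1,v^2,v^3$ would be distinct and would share their first $t$ bits. A member of $Z_3\setminus Z_2$ would then extend both $v^1$ and $v^2$, which is impossible.

Now take a double ladder of length $2e$, and let $i\le e<i'$. The hypothesis with index $e$ lies in both $[a_i]$ and $[b_{i'}]$. The last hypothesis lies only in $[a_i]$, and the first lies only in $[b_{i'}]$. So all these points have the same $m$, and by (i) the blocks of $a_i$ and $b_{i'}$ intersect.

If two of the blocks of $a_1,\dots,a_e$ are disjoint, then each block of $b_{e+1},\dots,b_{2e}$ contains both, so the latter blocks form a chain. Otherwise the former blocks form a chain. In either case, one of the two lists of $e$ points uses at most $p$ blocks. Its traces on the ladder are nonempty and strictly nested, so (ii) gives $e\le2p$. Hence $\mathrm{DL}(H)\le4p+1$.

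**The adversary.** Fix $m$, and put $N=m^p$ and $r=pm+2$. Let $v$ be a string of length $t\le N$. The base-$m$ expansion of $t$ partitions $(0,t]$ into at most $pm$ blocks; for $t=N$, use the $m$ largest blocks. Let $A(v)$ list the points $(m,I,v_{\le\max I})$ for the blocks $I$ of this partition. For $\sigma\in\{0,1\}^N$,

$$
\sum_{z\in A(v)}h_\sigma(z)=\mathbf 1\{\sigma\notin\langle v\rangle\}.
$$

There is also a point $z_v$ with $h_\sigma(z_v)=\mathbf 1\{\sigma\in\langle v\rangle\}$. For the empty string take $o_1$. Otherwise take $(m,(t-1,t],\bar v)$, where $\bar v$ is $v$ with its last bit flipped.

Consider the lists

$$
(A(v),z_v)\quad(|v|\le N),\qquad (A(v),z_{v0},z_{v1})\quad(|v|<N), \tag{B.3}
$$

each padded with copies of $o_0$ to length $r$. For $\sigma\in\{0,1\}^N$, the hypothesis $h_\sigma$ equals $1$ at exactly one position of each list. Let $\mathcal A$ be the family of uniform distributions on these lists. Choose distinct inputs with the following families, where $B\subseteq\{0,1\}^N$.

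| Example | Family of distributions |
|---|---|
| $(x^+,1)$ | $\{\delta_{o_1}\}$ |
| $(x^-,0)$ | $\{\delta_{o_0}\}$ |
| $(x^\circ,0)$ | $\mathcal A$ |
| $(x^\circ,1)$ | $\mathcal A$ |
| $(x_B,0)$ | $\{\delta_{o_0}\}\cup\{\delta_{z_\tau}:\tau\in B\}$ |

Use disjoint sets of inputs for different $m$, and give every other input $x$ the family $\{\delta_x\}$. This defines a single adversary.

Under $D_0$, each row has probability $1/5$ and $B$ is a uniformly random subset of $\{0,1\}^N$. Under $D_\sigma$, the set $B$ is instead a uniformly random subset of $\{0,1\}^N\setminus\{\sigma\}$. Then $\mathrm{KL}(D_\sigma\|D_0)=\frac15\log2$ and $5R_{D_\sigma}(h_\sigma)=1$.

**A near-optimal classifier determines $\sigma$.** Let $5\epsilon<1/r$ and let $f$ be $\epsilon$-optimal for $D_\sigma$. Then $5R_{D_\sigma}(f)<1+1/r$.

Let $n_{\max}$ and $n_{\min}$ be the largest and smallest numbers of ones of $f$ on the padded lists. The third and fourth losses sum to $1+(n_{\max}-n_{\min})/r$. It follows that $n_{\max}=n_{\min}$, $f(o_1)=1$ and $f(o_0)=0$. The first list for the empty string shows that the common number of ones is $1$.

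Suppose that $f(z_v)=1$ and $|v|<N$. The first list in (B.3) shows that $f$ vanishes on $A(v)$. The second then shows that $f(z_{v0})=1$ or $f(z_{v1})=1$. Starting from the empty string, we obtain $\tau\in\{0,1\}^N$ with $f(z_\tau)=1$. Any such $\tau$ equals $\sigma$, since otherwise the fifth loss has mean at least $1/2\ge1/r$. Thus $f$ determines $\sigma$.

Lemma B.2 with $K=2^N$ gives $n_{H,\mathcal U}(\epsilon,1/2)\ge N=m^p$. Finally, for $\epsilon\le1/(60p)$ take $m=\lfloor1/(15p\epsilon)\rfloor\ge4$. Then $5r\epsilon\le10pm\epsilon<1$ and $m\ge1/(20p\epsilon)$, as required. ∎

### B.8. Proof of Theorem A.1

**Sufficiency.** If $L<\infty$, there is a deterministic online predictor that makes at most $L$ mistakes on any sequence labeled by a member of $H$ (Littlestone, 1988). We use it for compression, as Montasser et al. (2021) do for point perturbations.

Take $q=\lceil10/\epsilon\rceil$, with $\alpha$ and $s$ as in Section 3, and recall that $d\le L$. The proof of Lemma 3.3 applies to the sets $\{(z,y'):h(z)=y'\ne f(z)\}$, which also have VC dimension at most $d$. It gives fixed lists $W(f,x,y)$ of $s$ labeled points.

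Given $S$ and $h^*$, let $f$ be the current classifier of the online predictor. Suppose that some training example has $\ell(f;x_i,y_i)>\ell(h^*;x_i,y_i)+2\alpha$. Then $W(f,x_i,y_i)$ contains a pair $(z,h^*(z))$ on which $f$ errs. Record the example and the position of this pair, feed the pair to the predictor, and repeat.

The process ends after at most $L$ steps, and the record determines the final classifier. This classifier satisfies $\hat R(f)\le\hat R(h^*)+2\alpha$. Lemma B.1, whose proof uses only that losses lie in $[0,1]$, gives the stated bound with $\kappa=L$.

**Necessity.** If $L=\infty$, then for every $N$ there are $h_0,\dots,h_N\in H$ and points $a_1,\dots,a_N$ with $h_j(a_i)=\mathbf 1\{i\le j\}$ (Shelah, 1978; see Alon et al., 2019). Introduce formal points $b_i$, and extend every classifier by $f(b_i)=1-f(a_i)$. The extended hypotheses form a double ladder.

In the construction of Section B.6, for an example with label $y$, replace each atom $a_i$ by $(a_i,y)$ and each atom $b_i$ by $(a_i,1-y)$. This gives a label-changing adversary on $\mathcal X$, under which every classifier has the same loss that its extension had in Section B.6. The lower bound proved there therefore holds. Combining the constructions for all $N$ on disjoint sets of inputs gives one adversary with $n_{H,\mathcal U}(1/18,1/2)=\infty$. ∎
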